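# Equilibria Lost by Discretization in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extensive-form games with continuous actions are normally solved on a grid. Kroer and Sandholm proved that equilibria of a fine grid are approximate equilibria of the continuous game. We ask the converse: does every equilibrium of the continuous game show up, approximately, on some grid? The answer depends on who observes what. It is yes if a player who sees a continuous move also sees the continuous moves that its mover saw. This covers their setting, and $k$ points give error $O((\log k/k)^{1/3})$. In general the answer is no, even when the continuous actions have no effect on payoffs. We give a three-player game with an equilibrium that pays everyone 1, while every $\epsilon$-equilibrium of every discretization pays everyone at most $5\epsilon$. When an adequate grid does exist, its size has no computable bound, and approximating the best equilibrium is undecidable for trees of depth eight. Finally, when one player makes all the continuous moves, the converse holds with two players and can fail with three.

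**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory; Economics

**Keywords:** Extensive-form games; discretization; equilibrium selection; undecidability

## 1. INTRODUCTION

Bids, bets and transmission powers are naturally modeled as real numbers, while equilibrium-finding algorithms mostly need finite trees. The standard remedy is to keep finitely many points of each interval. Kroer and Sandholm [18] justified this by bounding the regret of a discretized equilibrium when it is played in the full game. If the continuous actions affect neither payoffs nor nature's probabilities, their bound is zero.

Such a bound says that the equilibria we find are good. It does not say which ones we miss. In two-player zero-sum games this hardly matters, since all equilibria have the same value. In other games we may want the equilibrium with the highest welfare, or a certificate that no equilibrium is collusive. We then need to know that the grid has not removed the equilibrium in question. Continuity of payoffs does not settle this, because a real number also carries information in its low-order digits.

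We study this question for games in which each later player sees a continuous move either exactly or not at all. The forward guarantee holds throughout this class (Proposition 1). We prove the converse, with a polynomial rate, when observation is *transitive* (Theorem 2). We also prove it for two-player games in which one player makes all continuous moves (Theorem 3).

We then show that it fails with three players. An equilibrium can be at constant distance from all approximate equilibria of all discretizations, and randomized mappings do not recover it (Corollary 6). No computable grid size suffices even among games for which some grid does (Corollary 7). A constant gap already arises when one sender sends six simultaneous messages to two receivers (Theorem 8).

Two lines of research are close to ours. The first is abstraction with guarantees [10, 17, 18, 19]. Those results carry equilibria from the abstraction to the full game, which is the opposite direction. Waugh et al. [28] show that a finer abstraction can be worse than a coarser one. In our examples every finite grid fails.

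The second is the approximation of infinite games by finite ones. Fudenberg and Levine [9] obtain equilibria as limits of approximate equilibria when the restricted strategies are dense in a topology defined by payoffs. That hypothesis is hard to meet once continuous actions are observed. Hellwig et al. [12] treat perfect information. Myerson and Reny [25] show that finite approximations can create signaling and correlation absent from the limit game, and Khan et al. [16, §6.1] list the choice of finite approximation for extensive forms as an outstanding difficulty. The closest separations we know concern cheap talk. Amitai [2] gives equilibrium payoffs that need at least any prescribed number of messages. Kuwahara [20], using an example of Abraham et al. [1], shows that real messages implement outcomes that countably many messages cannot implement by a fixed deadline. These results concern exact equilibria. To our knowledge, ours is the first separation for payoff-irrelevant actions that survives a constant error in both incentives and payoffs.

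## 2. EXTENSIVE-FORM GAMES

### 2.1 Continuous action spaces

Following [18], we describe a game $\Gamma$ by a finite *prototype* tree. Each inner node belongs to nature or to a player. A *discrete* node has one child per action. A *continuous* node has one child and a *label* $j\in J$, and its owner picks a value $x_j\in[0,1]$. Nature picks uniformly, and its labels are not used by players. Every label is used, and none occurs twice on a path. We write $J(s)$ for the labels above node $s$.

Each player's nodes are partitioned into information sets. The nodes of an information set $I$ have the same discrete actions or the same label. Each $I$ has a set $O(I)\subseteq\bigcap_{s\in I}J(s)$ of *observed* labels, and the player at $I$ learns only $I$ and $x_{O(I)}$. We assume perfect recall. That is, the prototype has perfect recall, and if $I$ precedes $I'$ for the same player, then $O(I')$ contains $O(I)$ and the label of $I$, if any.

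Payoffs at a leaf, and nature's probabilities at a discrete node, are Lipschitz functions of the values above it. Let $w_i(z,x)$ be Player $i$'s payoff at leaf $z$ times nature's discrete probabilities on the path to $z$. Let $M$ bound $|w_i|$, and let $L$ bound its Lipschitz constant in the maximum norm. Let $N$ bound the numbers of nodes and players. Constants in asymptotic notation depend only on $N$, $M$ and $L$.

### 2.2 Equilibrium notions

A strategy gives a distribution $\sigma(\cdot\mid I,x_{O(I)})$ over actions at each of a player's information sets, Borel in $x_{O(I)}$. By Kuhn's theorem in the form of Aumann [3], a strategy that uses remembered private randomness is equivalent to one of this kind. Expected payoffs are denoted $U_i(\sigma)$. A profile is an *$\epsilon$-equilibrium* if no unilateral deviation gains more than $\epsilon$, and an *equilibrium* if $\epsilon=0$.

### 2.3 Discretization and strategy mapping

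A *discretization* restricts each label to a nonempty finite set of values, with a distribution on that set for nature's labels. Nodes with the same label share the set, since otherwise a value could tell an observer where it was chosen. The *uniform discretization* $\Gamma_k$ uses the set $A$ of midpoints of $k$ equal cells, with nature uniform on $A$.

A strategy in $\Gamma_k$ is *lifted* to $\Gamma$ by rounding every observation to $A$. The forward guarantee of [18] extends to our class.

**PROPOSITION 1.** *The lift of an $\epsilon$-equilibrium of $\Gamma_k$ is an $(\epsilon+NL/k)$-equilibrium of $\Gamma$. Its payoffs change by at most $NL/(2k)$.*

PROOF. Let the other players use their lifted strategies, and let $\tau$ be any strategy of Player $i$ in $\Gamma$. She can simulate $\tau$ in $\Gamma_k$. She remembers the real values that $\tau$ picks and submits their roundings. On first seeing a grid point picked by nature, she privately draws a uniform point of its cell.

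In either game her payoff is $\sum_z\int w_i(z,x)\,dm_z(x)$. Here $m_z$ is the sub-probability measure generated along the path to $z$ by the players' moves and nature's continuous moves. The simulation replaces each $m_z$ by its image under rounding, so it changes her payoff by at most $NL/(2k)$. Apply this to her lifted strategy and to each deviation. □

Our question is whether this can be reversed.

**Definition 1.** *Discretization is* complete *for $\Gamma$ if, for every equilibrium $\sigma$ of $\Gamma$ and every $\epsilon>0$, some discretization has an $\epsilon$-equilibrium whose payoffs are within $\epsilon$ of those of $\sigma$.*

## 3. OVERVIEW OF OUR APPROACH

There are two obvious ways to move an equilibrium onto a grid. We can round the actions, but the other players may rely on the discarded digits. Or we can keep a finite sample of the actions, as is done for bimatrix games [22], but this can reveal secrets. For example, if $x$ and $y$ are independent and uniform, then $x+y \bmod 1$ says nothing about $x$. If they come from generic finite sets, it determines $x$.

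Section 4 gives a setting in which sampling works and one in which rounding can be repaired. Section 5 shows that in general nothing works. There, equilibrium conditions force one player's strategy to describe a combinatorial structure that has no finite counterpart.

## 4. GAMES FOR WHICH DISCRETIZATION IS COMPLETE

### 4.1 Transitive observation

**Definition 2.** *A game has* transitive observation *if there are sets $\mathrm{pa}(j)\subseteq J$, empty for nature's labels, such that*

1. *$O(I)=\mathrm{pa}(j)$ for every information set $I$ with label $j$, and*
2. *$j\in O(I)$ implies $\mathrm{pa}(j)\subseteq O(I)$, for every information set $I$.*

Definition 1 of [18] requires that an information set which sees the move at a node lie entirely below that node. The observer therefore knows every earlier continuous move on the path. Reading an observed move as observed exactly, and giving each continuous information set its own label, we find that the games in their Theorem 4 have transitive observation. So do games whose continuous moves are all made publicly by players, whatever their discrete private information. For these, label each continuous move by its position along the path.

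**THEOREM 2.** *Let $\Gamma$ have transitive observation, let $k\ge2$, and put $\delta=(\log k/k)^{1/3}$. For every $\epsilon$-equilibrium $\sigma$ of $\Gamma$, the game $\Gamma_k$ has an $(\epsilon+O(\delta))$-equilibrium whose payoffs are within $O(\delta)$ of those of $\sigma$.*

PROOF. By enlarging the constants we may assume that $k$ is large. Call $S\subseteq J$ *closed* if $j\in S$ implies $\mathrm{pa}(j)\subseteq S$. The sets $O(I)$, $J(z)$ and $\mathrm{pa}(j)$ are closed. Since $j\notin\mathrm{pa}(j)$, the relation $j'\in\mathrm{pa}(j)$ is a strict partial order.

*Reference distributions.* We first express all strategies as densities, a device from [24, 29]. Let $\lambda_j(\cdot\mid x_{\mathrm{pa}(j)})$ be the average of the uniform distribution and the distributions $\sigma(\cdot\mid I,x_{\mathrm{pa}(j)})$, over all $I$ with label $j$. For nature's labels it is uniform. Each such $\sigma(\cdot\mid I,\cdot)$ has a jointly Borel density $\rho_I\in[0,N]$ with respect to $\lambda_j$.

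For closed $S$ and a bounded Borel function $F$ on $[0,1]^J$, let $\Lambda_SF$ be the mean of $F$ when $x_S$ is fixed and the other values are drawn from the $\lambda_j$, parents first. By Fubini's theorem, all such orders give the same result. Hence $\Lambda_S\Lambda_{S'}=\Lambda_S$ for closed $S\subseteq S'$.

*Sampling.* Let $m=\lceil k^{2/3}(\log k)^{1/3}\rceil$. Group the cells into blocks of between $m$ and $2m$ consecutive cells. We define a random map $\xi:A^J\to[0,1]^J$ in which $\xi_j(a)$ depends only on $a_j$ and $a_{\mathrm{pa}(j)}$.

Proceed parents first. For each $(a_{\mathrm{pa}(j)},a_j)$, let $B$ be the block containing $a_j$ and $|B|$ its number of cells. Using fresh randomness, draw $\xi_j(a)$ from $\lambda_j(\cdot\mid\xi_{\mathrm{pa}(j)}(a))$ conditioned on $B$. Set
$$q_j(a_j\mid a_{\mathrm{pa}(j)})=\lambda_j\big(B\mid\xi_{\mathrm{pa}(j)}(a)\big)/|B|.$$
These objects are well defined because $\mathrm{pa}(j)$ is closed and every block has positive mass. Each $q_j$ is a probability vector with entries in $(0,1/m]$, and it is uniform for nature's labels. Also $\|\xi(a)-a\|_\infty\le2m/k=O(\delta)$. Define $Q_S$ from the $q_j$ just as $\Lambda_S$ was defined from the $\lambda_j$.

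We claim that for fixed $F$ and closed $S$, with probability at least $1-2N/k$,
$$\big\|Q_S(F\circ\xi)-(\Lambda_SF)\circ\xi\big\|_\infty\le N\sqrt{2(N+1)}\,\|F\|_\infty\,\delta.\tag{1}$$
Take closed sets $S=S_0\subset S_1\subset\dots\subset J$, each adding one label, and put $F_r=\Lambda_{S_r}F$. Suppose that $S_r$ adds $j$. Fix $a_{S_{r-1}}$ and condition on all draws for labels in $S_{r-1}$. As $S_{r-1}$ is closed, these do not involve the fresh randomness of $j$. So
$$\sum_{a_j}q_j(a_j\mid a_{\mathrm{pa}(j)})\,F_r(\xi(a))$$
is a sum of independent terms with mean $F_{r-1}(\xi(a))$. We have $\sum q_j^2\le1/m$ and $m\delta^2\ge\log k$. By Hoeffding's inequality, the sum deviates by more than $\sqrt{2(N+1)}\|F\|_\infty\delta$ with probability at most $2k^{-N-1}$. Take a union bound over at most $k^N$ arguments and $N$ steps. Averaging does not increase the errors, so they add up to (1).

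Below we use (1) for $O(1)$ pairs $(F,S)$, none depending on $\xi$, together with one event of probability one. Fix $\xi$ for which all of these hold.

*The discrete profile.* At a discrete information set, let $\sigma'(\cdot\mid I,a)=\sigma(\cdot\mid I,\xi(a))$. This depends only on $a_{O(I)}$, because $O(I)$ is closed. At an information set with label $j$, let $\sigma'$ have density $(\rho_I\circ\xi)/Z_I$ with respect to $q_j$, where $Z_I=Q_{\mathrm{pa}(j)}(\rho_I\circ\xi)$. Since $\Lambda_{\mathrm{pa}(j)}\rho_I=1$, inequality (1) gives $Z_I=1+O(\delta)$.

Fix Player $i$. Let $G_z$ be $w_i(z,\cdot)$ times the densities and probabilities of all player moves on the path to $z$. Let $H_z$ be the same product without Player $i$'s factors. Define $G'_z,H'_z$ likewise from $\sigma'$. All these functions are $O(1)$, and
$$G'_z=G_z\circ\xi+O(\delta),\qquad H'_z=H_z\circ\xi+O(\delta).$$
Now $U_i(\sigma)=\sum_z\Lambda_\emptyset G_z$ and $U_i(\sigma')=\sum_zQ_\emptyset G'_z$. By (1), they differ by $O(\delta)$.

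*Deviations.* The *sequences* of Player $i$ are the empty sequence, a sequence $(I,b)$ for each action $b$ at a discrete $I$, and a sequence $I^*$ for each continuous $I$. Associate with them the closed sets $S(\emptyset)=\emptyset$, $S(I,b)=O(I)$ and $S(I^*)=O(I)\cup\{j\}$, where $j$ is the label of $I$. By perfect recall, each leaf and each of her information sets has a unique last preceding sequence $t(\cdot)$. Define, backwards,
$$V_t=\sum_{z:\,t(z)=t}\Lambda_{S(t)}H_z+\sum_{I:\,t(I)=t}\Lambda_{S(t)}V_I.\tag{2}$$
Here $V_I=\max_bV_{(I,b)}$ for discrete $I$. For $I$ with label $j$, it is the essential supremum of $V_{I^*}$ over $x_j\sim\lambda_j(\cdot\mid x_{O(I)})$. These functions are Borel and $O(1)$.

Consider a strategy of hers that has densities with respect to the $\lambda_j$. Her factors up to sequence $t$ depend only on $x_{S(t)}$, and the sets $S(t)$ grow along each path. Since $\Lambda_S\Lambda_{S'}=\Lambda_S$, her payoff is given by (2) with each maximum or supremum replaced by the mean under her strategy. Let her choose maximizing discrete actions and draw $x_j$ from $\lambda_j$ conditioned on $V_{I^*}>V_I-\gamma$. She earns at least $V_\emptyset-N\gamma$. Letting $\gamma\to0$ gives $V_\emptyset\le U_i(\sigma)+\epsilon$.

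Define $V'$ by the same recursion with $Q$, $H'$ and maxima over $A$. Because every $q_j$ is positive, $V'_\emptyset$ is her best-response value against $\sigma'$. With probability one, $V_{I^*}\circ\xi\le V_I\circ\xi$ everywhere, since each $\xi_j(a)$ is drawn from a distribution absolutely continuous with respect to $\lambda_j$. Backward induction, using (1) for the terms of (2), now gives $V'_t\le V_t\circ\xi+O(\delta)$ for all $t$. Thus $V'_\emptyset\le U_i(\sigma')+\epsilon+O(\delta)$. □

### 4.2 Two players, one of whom moves continuously

The next result allows any pattern of observation.

**THEOREM 3.** *Discretization is complete for every two-player game in which all continuous nodes belong to Player 1.*

PROOF. A *plan* chooses one action or value at each of Player 1's prototype information sets. The plans form a compact metric space $P$. He sees no continuous values but his own, so his strategies are equivalent to distributions on $P$.

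Represent a strategy of Player 2 by $g=(g_z)_z$, where $g_z(x)$ is the product of her action probabilities on the path to $z$. By Kuhn's theorem these representations form a convex set. Payoffs are affine in $g$. If $g$ is continuous, they are continuous on $P$.

Let $(\mu,\sigma_2)$ be an equilibrium with payoffs $(v_1,v_2)$, and let $\eta>0$. Let $\mathcal G$ be the convex set of continuous $g$ with $|U_i(\mu,g)-v_i|\le\eta$ for $i=1,2$.

Fix a distribution $\nu$ on $P$. For an information set $I$ of Player 2, each plan assigns a value of $x_{O(I)}$ to each node of $I$. Sum the resulting images of $\mu+\nu$ over these nodes. Almost everywhere for this finite measure, $\sigma_2(\cdot\mid I,\cdot)$ is a limit of continuous maps into the simplex. Dominated convergence therefore gives $g\in\mathcal G$ with
$$U_1(\nu,g)\le U_1(\nu,\sigma_2)+\eta\le v_1+\eta.$$

The minimax theorem [7] allows us to exchange maximum and infimum for a biaffine function on two convex sets, provided that the maximizer's set is compact and the function is continuous on it. The distributions on $P$ are weakly compact. Hence a single $g\in\mathcal G$ satisfies $U_1(p,g)\le v_1+2\eta$ for all $p\in P$.

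Let $\mu_k$ be the image of $\mu$ under rounding, and consider $(\mu_k,g)$ in $\Gamma_k$. By continuity, its payoffs are within $\eta+o(1)$ of $(v_1,v_2)$. Player 1 can gain at most $3\eta+o(1)$. A deviation of Player 2 against $\mu_k$ earns within $O(1/k)$ of what its lift earns against $\mu$, which is at most $v_2$. So she can gain at most $\eta+o(1)$. □

## 5. GAMES FOR WHICH DISCRETIZATION IS INCOMPLETE

In this section nature has only discrete moves and $L=0$. The error in Proposition 1 is therefore zero for every $k$.

We repeatedly use a player's *likeliest answer* to a question, with ties broken in a fixed order. Any other answer has probability at most $1/2$.

### 5.1 A game built from tiles

A *tile set* $\mathcal W$ is a nonempty finite set of tiles, with rules saying which tile may be placed to the right of, or above, which. A tiling of $\mathbb Z^2$ is *periodic* if it has a horizontal and a vertical period. We use two known facts.

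- Some tile sets tile the plane but have no periodic tiling [4]. Eleven tiles suffice [13].
- No algorithm halts on every tile set, accepts all that have a periodic tiling, and rejects all that have no tiling [11]; see also [5].

Our encoding adapts the logical encoding of tilings by Kahr, Moore and Wang [14]. Checking one player's predictions against another's answer comes from multi-prover proofs [8].

The game $\Gamma_{\mathcal W}$ has a *prover*, a *witness* and a *challenger*. Its labels are $X_0,X_1,Y_0,Y_1$. Think of their values as names for even columns, odd columns, even rows and odd rows. The witness has one information set for each of the following questions, where $i,j\in\{0,1\}$.

- $\mathrm{Tile}(i,j)$: she sees $X_i,Y_j$ and names a tile.
- $\mathrm{Next}_X(i)$: she sees $X_0,X_1$ and says whether $X_{1-i}$ comes directly after $X_i$.
- $\mathrm{Next}_Y(j)$: the same for rows.

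The prover first decides whether to enter. If he stays out, everyone gets 0. Otherwise the challenger chooses one of the tests below, or its analogue for rows. The prover and challenger see all earlier moves.

- **Extension test $i$.** The challenger picks $X_i$, and then the prover picks $X_{1-i}$. The witness is asked $\mathrm{Next}_X(i)$. The test fails if she says no.
- **Matching test $(i,j)$.** The challenger picks $X_0,X_1,Y_j$. The prover predicts the answers to $\mathrm{Next}_X(i)$, $\mathrm{Tile}(i,j)$ and $\mathrm{Tile}(1-i,j)$. His prediction must be *legal*: if the first answer is yes, the latter tile must fit to the right of the former. Nature puts one of the three questions to the witness, uniformly at random. The test fails if her answer differs from the prediction.

If the test passes, everyone gets 1. If it fails, the challenger gets 13 and the others get $-11$. No path has more than eight moves.

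Call a strategy *$k$-step* if the values of each label can be split into at most $k$ parts so that the strategy depends on its observations only through their parts.

**LEMMA 4.** *Fix strategies for the prover and witness, in $\Gamma_{\mathcal W}$ or in a discretization. Suppose that, after entry, every pure strategy of the challenger makes the test fail with probability less than $1/6$. Then $\mathcal W$ tiles the plane. If the witness's strategy is $k$-step, there is a tiling with both periods at most $2k$.*

PROOF. By the extension tests, for every value of $X_i$ there is a value of $X_{1-i}$ for which the likeliest answer to $\mathrm{Next}_X(i)$ is yes. Iterating gives values $a_0,a_1,\dots$, where $a_n$ is a value of $X_{n\bmod2}$. Rows give values $b_0,b_1,\dots$ in the same way. At position $(n,m)$, place the likeliest tile for $(a_n,b_m)$.

In any matching test, the three likeliest answers form a legal prediction. Otherwise every legal prediction would differ from them in some coordinate, and the test would fail with probability at least $\frac13\cdot\frac12$. Hence adjacent tiles fit. We have tiled a quadrant, so by compactness $\mathcal W$ tiles the plane.

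If the strategy is $k$-step, two of $a_0,a_2,\dots,a_{2k}$ lie in the same part, and their columns are identical. Likewise two rows at distance at most $2k$ are identical. Repeating the rectangle between them gives the periodic tiling. □

**THEOREM 5.** *For every tile set $\mathcal W$ and every $\epsilon\ge0$:*

*(a) If $\mathcal W$ tiles the plane, $\Gamma_{\mathcal W}$ has a pure equilibrium with payoffs $(1,1,1)$. If $\mathcal W$ has a periodic tiling, so does every discretization with sufficiently many points per label.*

*(b) If $\mathcal W$ does not tile the plane, every $\epsilon$-equilibrium of $\Gamma_{\mathcal W}$ pays each player at most $5\epsilon$.*

*(c) If $\mathcal W$ has no tiling with both periods at most $2k$, the same bound holds in every discretization with at most $k$ points per label.*

PROOF. For (a), fix a tiling. Take Borel maps from the values of $X_0$ and $Y_0$ onto the even integers, and from those of $X_1$ and $Y_1$ onto the odd integers. The witness decodes the values and answers truthfully. The prover enters, names the next column or row in extension tests, and predicts truthfully. No test can fail, so the challenger gets 1 whatever he does. The others get their largest possible payoff. If the tiling has period $r$ in both directions, use integers modulo $2r$ instead. Then $r$ points per label suffice.

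For (b) and (c), consider an $\epsilon$-equilibrium in which the prover enters with probability $p$. Let $U_C$ be the challenger's payoff, and let $U_P$ be the common payoff of the other two. Then $U_C+U_P=2p$. By Lemma 4, the challenger can make the test fail with probability at least $1/6$, which earns him at least $p(1+12/6)=3p$. The prover can earn 0 by staying out. Hence
$$2p=U_C+U_P\ge(3p-\epsilon)-\epsilon,$$
so $p\le2\epsilon$. It follows that $U_P\le p\le2\epsilon$ and $U_C=2p-U_P\le5\epsilon$. □

**COROLLARY 6.** *There is a three-player game with an equilibrium paying $(1,1,1)$, in which every $\epsilon$-equilibrium of every discretization pays each player at most $5\epsilon$. The same bound holds for every $\epsilon$-equilibrium of the full game in which the witness's strategy is a uniform limit of step strategies.*

PROOF. Take $\mathcal W$ that tiles the plane but not periodically, and apply parts (a) and (c). For the last claim, suppose that the witness's strategy is everywhere within total variation $\gamma$ of a step strategy. By Lemma 4, the challenger can make the test fail with probability at least $1/6-\gamma$. Let $\gamma\to0$ and repeat the calculation above. □

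The last claim covers every continuous strategy. It also covers every strategy that maps each observed value separately to a finite set, deterministically or with independent randomization, and then consults a table. Indeed, such a mapping takes values in a finite-dimensional simplex, which can be split into finitely many small parts. Randomized mappings, which [18] suggests as a possible improvement, therefore cannot recover this equilibrium.

**COROLLARY 7.** *No algorithm can distinguish the following two cases for the games $\Gamma_{\mathcal W}$.*

1. *The game and all sufficiently large discretizations have an equilibrium paying $(1,1,1)$.*
2. *Every $\epsilon$-equilibrium of the game, and of every discretization, pays each player at most $5\epsilon$.*

*Moreover, there is no computable function $\kappa$ such that, in case 1, some discretization with at most $\kappa(\mathcal W)$ points per label has a $\frac1{10}$-equilibrium paying some player more than $\frac12$.*

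PROOF. By Theorem 5, tile sets with a periodic tiling give case 1, and those with no tiling give case 2. The first claim follows from [11]. If $\kappa$ existed, part (c) would show that every tile set with a periodic tiling has one with periods at most $2\kappa(\mathcal W)$. A finite search for such a tiling would then contradict [11]. □

### 5.2 One sender and one round

The witness above does not know who picked the values she sees. We now remove this feature, and show that Theorem 3 does not extend to three players.

A *sender* picks six values, with labels $(i,c)$ for $i\in\{1,2,3\}$ and $c\in\{0,1\}$. The other players are an *auditor* and a *judge*. For $b\in\{0,1\}^3$, write $\ell_i=(i,b_i)$ and $h_i=(i,1-b_i)$. Whenever the judge moves, she is shown only an unordered pair of labels and their values. She says which label is below the other, or that they are incomparable. Nature starts by picking one of three modes uniformly.

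- **Audit.** The sender is told that this is an audit. The auditor sees all six values and names a strict partial order on the labels. The judge is shown one of the 15 pairs at random. The sender gets 3 if her answer disagrees with the auditor's order.
- **Compare.** The sender is told only a uniformly random $b$. The judge is shown $\{\ell_i,h_j\}$ for a random ordered pair $i\ne j$. She gets 3 if she puts $\ell_i$ below $h_j$.
- **Guess.** The sender is told only a uniformly random $b$. The auditor is shown a random $i$ and the values of $(i,0)$ and $(i,1)$. He gets 3 if he guesses $b_i$.

All random choices are uniform, and all other payoffs are 0. Each expected payoff is thus a probability conditional on one mode. The sender cannot tell the last two modes apart, and the judge cannot tell the first two apart.

The relations $\ell_i<h_j$ form the standard three-dimensional order of Dushnik and Miller [6]. The underlying obstruction is that linear extensions of partial orders cannot be chosen symmetrically, even at random. This idea appears in Kechris and Sokić [15].

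**THEOREM 8.** *This game has an equilibrium paying $(0,\frac12,1)$ to the sender, auditor and judge. If the labels are restricted to any finite or countable sets, then for $\epsilon<1/60$ no $\epsilon$-equilibrium has payoffs within $\epsilon$ of these.*

PROOF. *The equilibrium.* Identify $[0,1]$ with the infinite bit strings by a Borel isomorphism. Write $y\sqsubseteq x$ if $y$ arises from $x$ by zero or more steps, each keeping only the odd positions or only the even positions. Write $y\prec x$ if $y\sqsubseteq x$ and $x\not\sqsubseteq y$. This is a Borel strict partial order.

The judge and auditor both report $\prec$, and the auditor guesses arbitrarily. In an audit the sender sends anything. Given $b$, he draws independent uniform strings $R_1,R_2,R_3$. He sends $R_i$ at $\ell_i$ and the interleaving of the other two strings at $h_i$.

No values can produce a disagreement, so the sender gets 0 whatever he does. Given $b$, the values at $(i,0)$ and $(i,1)$ are independent and uniform, so the auditor gets $1/2$ whatever he does. For $i\ne j$, the value $x$ at $h_j$ satisfies $R_i\sqsubseteq x$. Only countably many strings $y$ satisfy $y\sqsubseteq R_i$, and $x$ is atomless given $R_i$. So $R_i\prec x$ almost surely, and the judge gets her maximum, 1.

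*Countable sets.* Suppose that an $\epsilon$-equilibrium with nearby payoffs exists. Then the sender cannot obtain more than $2\epsilon<1/30$, and the auditor cannot obtain more than $\frac12+2\epsilon$.

Form a directed graph whose vertices are pairs of a label and a value. For vertices with different labels, put $u\to v$ if the judge's likeliest answer places $u$ below $v$. There are no cycles of length two.

For every choice of six values, the 15 likeliest answers form a strict partial order. Otherwise every order would differ from them on some pair, and the sender could earn at least $\frac1{15}\cdot\frac12$. Consequently,
$$u\to v\to w\text{ with three distinct labels implies }u\to w.\tag{3}$$

We claim that no closed walk uses three or more labels. Take a shortest one, $v_0\to\dots\to v_{n-1}\to v_0$. Suppose first that some label occurs only once, say at $v_0$. Repeated use of (3) gives $v_0\to v_{n-1}$, a cycle of length two. So every label on the walk occurs at least twice. Some three consecutive vertices have distinct labels, since otherwise two labels would alternate. By (3) we can delete the middle one. The shorter walk has the same labels, a contradiction.

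Order the strongly connected components linearly, extending reachability, as the order-extension theorem allows [26]. Let $r(v)$ be the component of $v$. The auditor can now guess the $c$ for which the vertex at $(i,c)$ has the smaller component, guessing 0 on ties. This strategy is measurable because there are countably many vertices.

Identify each label with the vertex sent there. Let $E$ be the event, over $b$ and the sender's response to it, that $\ell_i\to h_j$ for all $i\ne j$. Outside $E$, the judge errs in the compare mode with probability at least $\frac16\cdot\frac12$. Her payoff is at least $1-\epsilon$, so $\Pr[E]\ge1-12\epsilon$.

On $E$, at most one index $i$ has $r(h_i)\le r(\ell_i)$. Two such indices would give
$$r(\ell_i)\le r(h_j)\le r(\ell_j)\le r(h_i)\le r(\ell_i).$$
Four vertices with distinct labels would then share a component, contrary to the claim. The auditor's deviation therefore earns at least
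$$\tfrac23(1-12\epsilon)>\tfrac12+2\epsilon,$$
which is a contradiction. □

## 6. APPLICATIONS

Theorem 2 supports equilibrium selection on a grid. It applies, for instance, to betting and bargaining games with finitely many private types and public continuous offers, provided that they have a finite prototype and Lipschitz payoffs. Optimize welfare over the $O(\delta)$-equilibria of $\Gamma_k$ and lift the result. By Proposition 1 and Theorem 2, this gives an $O(\delta)$-equilibrium whose welfare is at least that of every equilibrium of the full game, up to $O(\delta)$. Likewise, if no such grid equilibrium comes within $O(\delta)$ of a given collusive payoff, then the full game has no equilibrium with that payoff. By Corollary 6, this inference is invalid in general, however fine the grid.

Our results also bear on adversarial team games, where teammates randomize independently against a common opponent [27]. Remove the entry move from the game of Corollary 6, and let the prover and witness minimize the probability of failure. They can guarantee 0 in the full game. By Lemma 4, they cannot guarantee less than $1/6$ on any grid. So the team-maxmin values of the discretizations need not converge to that of the game. For two-player zero-sum games, Proposition 1 shows that the values do converge.

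Finally, methods that learn continuous policies directly, such as [23], face the same obstacle. By Corollary 6, no profile in which the witness's answer probabilities are continuous approximates the equilibrium paying $(1,1,1)$.

## 7. CONCLUSIONS

We asked whether discretization preserves all equilibrium payoffs of an extensive-form game. It does under transitive observation, which includes the setting of Kroer and Sandholm, and the grid size needed is polynomial in $1/\epsilon$ for a fixed prototype. Without transitivity their forward guarantee persists, but the converse fails by a constant with three players and the resulting selection problem is undecidable. When one player makes all continuous moves, three is exactly the number of players at which failure begins.

We have not settled two-player games in which both players, or a player and nature, move continuously and observation is not transitive. We also do not know the best rate in Theorem 2, or whether its constant can be made polynomial in the size of the prototype.
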